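# Minimax Sample Complexity for Many-Player Concave Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulator queries are needed to learn an ε-approximate coarse correlated equilibrium (CCE) of a general-sum Markov game with continuous actions. Each player acts in a convex body of dimension at most $d$, payoffs are concave in the player's own action, and returns lie in $[0,H]$, where $H$ is the horizon. With $S$ states, existing methods give the upper bound $\widetilde O(H^5Sd^3/\varepsilon^2)$. The best known lower bound in the dimension is the single-agent one, $\Omega(d^{5/2}/\varepsilon^2)$ (Rajaraman and Han, 2026). We prove that, for many players and small $\varepsilon$, the minimax sample complexity is
$$\widetilde\Theta\big(H^4Sd^3/\varepsilon^2\big).$$
The upper bound holds for any number of players and any $\varepsilon\le H$, and a decentralized algorithm with a Markov output attains it. The lower bound holds for centralized learners and, to our knowledge, is new even for one-shot concave games. Its proof uses auxiliary players and a population-level gate to deny the learner any benefit from coordinating the players' exploration.

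## 1 Introduction

A central question in multi-agent reinforcement learning is whether learning an equilibrium costs more samples than learning to act alone. For finite action sets and a simulator, the answer is no. Li et al. (2022) obtained the optimal dependence on the horizon. Zhou et al. (2026) then showed that $\widetilde O(H^4S\max_iA_i/\varepsilon^2)$ queries suffice, where $A_i$ is the number of actions of player $i$. This is the single-agent rate of the player with the most actions.

In many economic models, actions are quantities, efforts or investments. The classical assumption is then that each payoff is concave in the player's own action (Rosen, 1965; Nowak, 2007). Discretizing a $d$-dimensional action set costs exponentially many actions, so the finite theory does not settle these games.

The method of Zhou et al. (2026) suggests a specific question. They remove the dependence on the number of players by letting everyone run an adversarial bandit algorithm at once. With finitely many actions this loses nothing, because adversarial regret and stochastic optimization have the same complexity. With convex action sets the two need not agree. Adversarial algorithms lead to a factor $d^3$ (Bakhtiari et al., 2026), whereas a recent preprint reports a sub-cubic rate for optimizing one fixed noisy convex function (arXiv:2612.49284).

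A learner with a simulator can freeze the opponents, return to earlier profiles and make bad queries for free. Can it use this freedom to beat simultaneous no-regret learning? We show that, with many players, it cannot.

**Contributions.**

- **A cubic lower bound.** Every learner needs $\Omega(H^4Sd^3/(\varepsilon^2\log^3d))$ queries in games with $d^{O(\log d)}$ players, once $\varepsilon$ is small enough. Polynomially many players already force every exponent of $d$ below 3 (Theorem 5.1). Given the single-agent result above, equilibrium learning is polynomially harder than optimization, already for $H=S=1$.
- **A matching upper bound.** A decentralized value iteration learns a Markov $\varepsilon$-CCE from $\widetilde O(H^4Sd^3/\varepsilon^2)$ queries (Theorem 4.1). The number of players enters only through logarithms. The algorithm needs a convex bandit subroutine whose regret scales with the variance of its realized losses, which we construct in Section 3.

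### 1.1 Related Works

**Table 1:** Simulator queries needed for an $\varepsilon$-CCE. The second row combines two results and is stated in neither paper.

| Actions | Result | Sample complexity |
|---|---|---|
| Finite | Zhou et al. (2026); Li et al. (2022) | $\widetilde\Theta(H^4S\max_iA_i/\varepsilon^2)$ |
| Convex | Bakhtiari et al. (2026) inside the bonus-free scheme of Zhou et al. (2026) | $\widetilde O(H^5Sd^3/\varepsilon^2)$ |
| Convex | Rajaraman and Han (2026): one player, $H=S=1$, Gaussian noise | $\Omega(d^{5/2}/\varepsilon^2)$ |
| Convex | **Theorem 4.1** | $\widetilde O(H^4Sd^3/\varepsilon^2)$ |
| Convex | **Theorem 5.1** | $\widetilde\Omega(H^4Sd^3/\varepsilon^2)$ |

V-learning avoids the joint action space in finite Markov games (Song et al., 2022; Jin et al., 2024). Bravo et al. (2018) study bandit learning in one-shot concave games under a monotonicity condition. Foster et al. (2023) give general complexity measures for equilibrium learning.

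Bakhtiari et al. (2026) prove $\widetilde O(d^{3/2}\sqrt n)$ regret for adversarial convex bandits. Our subroutine has the same exponent and borrows three ideas:

- contracting a Gaussian toward each comparator (Bubeck et al., 2021; Lattimore and György, 2023);
- bonuses paid for by a determinant (Zimmert and Lattimore, 2022; Fokkema et al., 2024);
- centering the observed losses by a prediction (Wei and Luo, 2018; Zhou et al., 2026).

Like Rajaraman and Han (2026), our lower bound hides an informative function behind a maximum. Their instance is one fixed optimization problem, while our hardness comes from the interaction between players. Lemma D.1 is related to the Gap-Hamming inequality of Chakrabarti and Regev (2012). Our proofs use only standard facts, the main ones being collected in Appendix B.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\|x\|_P^2=x^\top Px$. The symbol $\mathbb E_t$ conditions on the history before round $t$. Tildes on $O,\Omega,\Theta$ hide polylogarithmic factors in all parameters, including the number of players.

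**Concave Markov Games.** There are $m$ players, $H$ steps and a set $\mathcal S$ of $S$ states. The initial state has a known distribution. Player $i$ acts in a convex body $K_i$ of dimension at most $d$. At step $h$, a state $s$ and a joint action $\boldsymbol a$ produce random rewards $r_1,\dots,r_m\ge0$ and a successor $s'\in\mathcal S\cup\{\bot\}$. The outcome $\bot$ ends the game.

**Assumption 1.**

(i) From every state and step, and under any play, each player's total reward is at most $H$ almost surely.

(ii) For every $i,h,s,\boldsymbol a_{-i}$ and every $V:\mathcal S\to[0,H]$, extended by $V(\bot)=0$, the map $a_i\mapsto\mathbb E[r_i+V(s')\mid h,s,\boldsymbol a]$ is concave.

Part (i) is the bounded-return normalization of Jiang and Agarwal (2018). It covers per-step rewards in $[0,1]$. Part (ii) holds if each player's mean reward, and the probability of each state in $\mathcal S$, are concave in that player's action.

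**Policies and equilibrium.** A joint policy $\pi$ draws a shared seed and recommends joint actions as a function of the seed and the states visited so far. This class contains the Markov policies and the certified policies of V-learning. Let $V_i^\pi$ be the expected return of player $i$. Let $V_i^{\dagger,\pi_{-i}}$ be the supremum of its expected return over deviations that do not see the seed.

**Definition 2.1.** A joint policy $\pi$ is an $\varepsilon$-CCE if $V_i^{\dagger,\pi_{-i}}-V_i^\pi\le\varepsilon$ for every $i\in[m]$.

**Simulator.** A query $(h,s,\boldsymbol a)$ returns an independent sample of $(r_1,\dots,r_m,s')$. Queries may be adaptive.

## 3 Convex Bandit with Empirical Variance Bound

Let $K\subset\mathbb R^d$ be a convex body. Before round $t\in[n]$, the history determines a convex function $f_t:K\to[0,1]$. The learner draws $x_t\in K$ and observes $\ell_t\in[0,1]$. Given the history and the learner's draw, $\ell_t$ has mean $f_t(x_t)$. Let $\bar\ell_t$ be the mean of the first $t$ observations, with $\bar\ell_0=0$, and define
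$$e_t=\ell_t-\bar\ell_{t-1},\qquad Q_n=\sum_{t=1}^n(\ell_t-\bar\ell_n)^2 .$$

**Algorithm Design.** Given $\lambda\in(0,1]$ and $\delta\in(0,1)$, take a large absolute constant $C_0$ and set
$$R=\frac{10dn}{\delta},\quad L=C_0\ln R,\quad \Lambda=dL,\quad\gamma=R^{-6},\quad\alpha=\frac1{14\Lambda},\quad\eta=\frac{\lambda}{400\Lambda L^2}.$$
By John's theorem we may assume that $K$ lies between the balls of radii $1/d$ and $1$ about the origin. Let $K'=(1-1/R)K$. Let $\mathcal Z\subset K'$ be an $R^{-3}$-net with $|\mathcal Z|\le(3R^3)^d$, and write $\tilde z=(z,1)\in\mathbb R^{d+1}$.

The algorithm keeps weights $w$ on $\mathcal Z$ and a positive definite matrix $P$. They determine
$$\rho(z)=L\|\tilde z\|_P,\qquad s_z=1/\rho(z),\qquad q(z)=\frac{w(z)s_z}{\sum_{z'}w(z')s_{z'}},$$
$$\mu=\sum_zq(z)z,\qquad \Sigma=\frac18\sum_zq(z)s_z(z-\mu)(z-\mu)^\top+\gamma^2I .$$
To *apply multipliers* $\phi(z)$ means to set $w(z)\leftarrow\max\{1,\phi(z)w(z)\}$ for all $z$.

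**Algorithm 1** (Variance-aware convex bandit; stops after $n$ plays)

1. *New epoch.* Set $w\equiv1$ and $P=64dL^2I$.
2. *Repair.* While some $z_0\in\mathcal Z$ has $\|z_0-\mu\|_{\Sigma^{-1}}>\|\tilde z_0\|_P$:
   - choose $a$ with $\|a\|_{P^{-1}}=1$ such that $z\mapsto\langle a,\tilde z\rangle$ is a positive multiple of $(z_0-\mu)^\top\Sigma^{-1}(z-\mu)$;
   - apply multipliers $1+\langle a,\tilde z\rangle^2/(2\|\tilde z\|_P^2)-4L^2s_z$;
   - set $P\leftarrow P+\alpha aa^\top$ and recompute $\rho,s,q,\mu,\Sigma$.
3. *Play.* Draw $X_t\sim\mathcal N(\mu,\Sigma)$ and play its projection $x_t$ onto $K'$. Let $p_z$ be the density of the law of $(1-s_z)X_t+s_zz$ with respect to the law of $X_t$. Apply multipliers $1+\eta\widehat D_t(z)$, where
$$\widehat D_t(z)=e_t\big(1-\min\{p_z(X_t),2\}\big).$$
4. If $\eta^2\sum e_t^2\ge\Lambda$ over the current epoch, go to Step 1. Otherwise go to Step 2.

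**Theorem 3.1.** *There is an absolute constant $C_1\ge1$ such that, with $\iota=C_1\ln^7(10dn/\delta)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\sum_{t=1}^n\ell_t-\inf_{z\in K}\sum_{t=1}^nf_t(z)\le\lambda Q_n+\frac{d^3\iota}{\lambda}.$$

The proof is in Appendix E.

## 4 Learning CCE in Concave Markov Games

### 4.1 Algorithm Description

We use the backward scheme of Zhou et al. (2026), with Algorithm 1 as the subroutine. Let $p$ be the allowed failure probability and $T$ the number of queries per state and step. Set
$$\lambda=\frac{\varepsilon}{24H},\qquad\delta=\frac p{3mHS},\qquad b=\frac{2Hd^3\iota}{\lambda T},$$
where $\iota$ is evaluated at $n=T$.

**Algorithm 2** (Concave V-value iteration)

Set $\widehat V_{i,H+1}=0$ and $\widehat V_{i,h}(\bot)=0$. For $h=H,\dots,1$ and each $s\in\mathcal S$:

1. Every player starts an independent copy of Algorithm 1.
2. In round $t\in[T]$, query the joint action drawn by these copies. Let $\pi_h^t(\cdot\mid s)$ be its conditional law, a product measure. Player $i$ forms $Y_{i,t}=r_i+\widehat V_{i,h+1}(s')$ and feeds the loss $1-Y_{i,t}/(2H)$ to its copy.
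3. Let $\overline Y_i$ and $W_i$ be the empirical mean and variance of $Y_{i,1},\dots,Y_{i,T}$. Set
$$\widehat V_{i,h}(s)=\min\Big\{H,\ \overline Y_i+\frac{\lambda W_i}{2H}+b\Big\}.$$

Return the Markov policy $\hat\pi_h(\cdot\mid s)=\frac1T\sum_t\pi_h^t(\cdot\mid s)$.

### 4.2 Main Results

**Theorem 4.1.** *Let Assumption 1 hold, $\varepsilon\in(0,H]$ and $T\ge384H^3d^3\iota/\varepsilon^2$. With probability at least $1-p$, Algorithm 2 returns an $\varepsilon$-CCE. Hence $HST=\widetilde O(H^4Sd^3/\varepsilon^2)$ queries suffice.*

The proof is in Appendix C.

## 5 A Matching Lower Bound

### 5.1 Description of the Hard Games

Fix an integer $k\ge16$ and set
$$c_0=10^{-4},\quad\kappa=\sqrt{2k}\,d^{5/(2k)},\quad\beta=\frac{c_0d}{2\kappa+1},\quad\sigma=\frac{16(\kappa+1)^2}{\beta},\quad\theta=\frac{8\varepsilon}H .$$
Note that $\sigma=O(\kappa^3/d)$.

**A loss with a hidden good action.** Let $\mathsf U$ be uniform on $\{\pm1\}^d$. Let $\mathcal J$ be the family of nonempty subsets of $[d]$ of size at most $2k$, so $|\mathcal J|\le d^{2k}$. Write $u^J=\prod_{l\in J}u_l$. For $x\in\mathbb R^d$, $y\in\mathbb R^{\mathcal J}$ and $\tau>0$, define
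$$F_\tau(x,y)=\frac1\tau\ln\mathbb E_{u\sim\mathsf U}\exp\Big(\tau\Big(\langle u,x\rangle+\sum_{J\in\mathcal J}y_Ju^J\Big)\Big).$$
A *secret* is a vector $v\in\mathcal V=\{\pm1/\sqrt d\}^d$. The public loss $f$ and the secret loss $g_v$ are
$$f(x,y)=\max\big\{F_\beta(x,y),\ 2F_{2\beta}(x,y)-2\kappa-1\big\},$$
$$g_v(x,y)=\max\Big\{\min_{0\le t\le1}\big[F_\beta(x-tv,y)-t\big],\ \ 2\min_{0\le t\le1}\big[F_{2\beta}(x-tv,y)+\kappa t\big]-2\kappa-1\Big\}.$$
We call $(x,y)$ *tilted toward* $v$ if $\langle\nabla_xF_\tau(x,y),v\rangle>\kappa$ for $\tau=\beta$ or $\tau=2\beta$. Finally, let
$$\Phi(x,y)=\tfrac1dF_\beta(x,y)+\tfrac1dF_{2\beta}(x,y)+\big(1-\tfrac2d\big)F_{2\beta}(0,y),$$
and write $\partial_J$ for the derivative in $y_J$.

**Players.** There are $M=d^9$ *searchers*. Searcher $i$ chooses $x_i$ in the unit ball of $\mathbb R^d$. For each $i\in[M]$ and $J\in\mathcal J$ there are $d^{2k+2}$ *balancers*, each choosing a number in $[-1,1]$. The average of these numbers is the coordinate $y_{i,J}$ of a vector $y_i$. In total there are at most $d^{4k+12}$ players.

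**Losses.** A *cell* is a pair $c=(h,s)$. Each searcher has a secret $v_{c,i}$ at each cell. At cell $c$, let $I_i$ indicate that $(x_i,y_i)$ is tilted toward $v_{c,i}$. The gate and the loss of searcher $i$ are
$$\chi_i=\Big(1-d^{-6}\sum_{j\ne i}I_j\Big)_+,\qquad \ell_i=(1-\chi_i)f(x_i,y_i)+\chi_i\,g_{v_{c,i}}(x_i,y_i).$$
A balancer for $(i,J)$ who plays $a$ has loss $a\cdot\partial_J\Phi(x_i,y_i^-)$. Here $y_i^-$ is computed with that balancer's own action replaced by $0$.

**Dynamics and rewards.** States are independent and uniform. At step $h$ the game ends with probability $1/(2H-h+1)$, whatever the actions. Rewards are paid only when it ends in this way. Each player then receives $H$ times an independent Bernoulli variable. Its mean is $\frac12-\theta\ell_i$ for searcher $i$, and $\frac12$ minus a quarter of the loss for a balancer.

**Why these games are hard.** At an untilted point, $g_v$ is within $\sigma=\widetilde O(1/d)$ of the public loss when $k\approx\ln d$, unless $v$ lies in an exponentially small set determined by the point. Tilted queries can be much more informative, but the gate removes all signal once a $d^{-3}$ fraction of the searchers is tilted.

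The learner might then output a profile in which the gate is closed. The balancers prevent this, because their incentives make tilting rare in every equilibrium. The learner must therefore collect $\Omega(d)$ nats about a typical secret, at about $\theta^2\sigma^2/H$ nats per query.

### 5.2 Main Results

**Theorem 5.1.** *There are absolute constants $c_1,d_0>0$ with the following property. Let $d\ge d_0$, let $k$ be an integer with $16\le k\le\lceil\ln d\rceil$, and let $H,S\ge1$, $m\ge d^{4k+12}$ and $0<\varepsilon\le Hd^{-2k-1}$. Suppose a learner makes at most $N$ queries and returns an $\varepsilon$-CCE with probability at least $1/2$ in every game with these parameters that satisfies Assumption 1. Then*
$$N\ge c_1\,\frac{H^4S\,d^{\,3-15/k}}{k^3\,\varepsilon^2}.$$

The proof is in Appendix D. Taking $k=\lceil\ln d\rceil$ and using Theorem 4.1 gives the minimax rate.

**Corollary 5.2.** *For $d\ge d_0$, $m\ge d^{4\lceil\ln d\rceil+12}$ and $\varepsilon\le Hd^{-2\lceil\ln d\rceil-1}$, the minimax sample complexity of learning an $\varepsilon$-CCE is $\widetilde\Theta(H^4Sd^3/\varepsilon^2)$. For one-shot concave games it is $\widetilde\Theta(d^3/\varepsilon^2)$.*

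## 6 Conclusion

With many players, simultaneous variance-aware bandit learning is minimax optimal for concave Markov games, and central coordination saves at most logarithmic factors.

Several questions remain open. We do not know the exponent of $d$ for a constant number of players. Algorithm 1 takes time exponential in $d$. The hard games pay lump sums; if every per-step reward must lie in $[0,1]$, our lower bound is smaller by a factor $H$ (Remark D.4). Finally, for $H>1$ the lower bound does not cover policies that observe and punish past deviations.

## A Comparison with Zhou et al. (2026)

Algorithm 2 takes its shared queries, uniform mixture and realized-variance bonus from Zhou et al. (2026). Their analysis introduces counterfactual samples and takes a union bound over actions. Theorem 3.1 compares with the conditional mean loss of every action at once, so it gives optimism directly. Their matching lower bound is the single-agent rate, whereas ours depends on the incentives of the other players.

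## B Auxiliary Lemmas

**Lemma B.1.** *Let $(X_t)$ be adapted, and define $Z_t$ in one of the following ways:*

*(a) $Z_t=X_t-\mathbb E_tX_t-X_t^2$, where $|X_t|\le1/2$;*

*(b) $Z_t=X_t-\mathbb E_tX_t-\mathrm{Var}_tX_t$, where $|X_t-\mathbb E_tX_t|\le1$;*

*(c) $Z_t=X_t-2\mathbb E_tX_t$, where $X_t\in[0,1]$.*

*With probability at least $1-\delta$, every partial sum of $(Z_t)$ is at most $\ln(1/\delta)$.*

*Proof.* On the respective ranges, $e^{x-x^2}\le1+x$, $e^x\le1+x+x^2$ and $e^x\le1+2x$. Hence $\mathbb E_te^{Z_t}\le1$. Apply Ville's maximal inequality for nonnegative supermartingales. ∎

**Lemma B.2** (Standard information inequalities).

*(a) Donsker–Varadhan: $\ln\mathbb E_Qe^X\ge\mathbb E_PX-\mathrm{KL}(P\|Q)$ for bounded $X$.*

*(b) Data processing: $P(\mathcal G)\ln(1/Q(\mathcal G))\le\mathrm{KL}(P\|Q)+\ln2$ for every event $\mathcal G$.*

*(c) Marton (1996): every law $\nu$ on $\{\pm1\}^d$ has a coupling with $\mathsf U$ whose expected Hamming distance is at most $\sqrt{d\,\mathrm{KL}(\nu\|\mathsf U)}$.*

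**Lemma B.3.** *Let $L$ exceed an absolute constant, $\|u\|\le1/L$ and $0\le s\le1/(L^2\sqrt d)$. The density ratio of $\mathcal N(u,(1-s)^2I)$ and $\mathcal N(0,I)$ lies in $[1/2,2]$ with probability at least $1-e^{-L}$ under each of the two laws.*

*Proof.* Standardize either law. The other becomes $\mathcal N(u',(1+a)^{-1}I)$ with $\|u'\|\le2/L$ and $|a|\le3/(L^2\sqrt d)$. The log-ratio at $\xi$ is
$$\tfrac d2\big(\ln(1+a)-a\big)-\tfrac a2\big(\|\xi\|^2-d\big)+(1+a)\big(\langle u',\xi\rangle-\tfrac12\|u'\|^2\big).$$
For standard Gaussian $\xi$, with probability at least $1-4e^{-2L}$ we have $|\|\xi\|^2-d|\le2\sqrt{2dL}+4L$ and $|\langle u',\xi\rangle|\le2\sqrt L\|u'\|$. On this event the log-ratio is $O(L^{-1/2})$. ∎

## C Proof of Theorem 4.1

Fix $(i,h,s)$, condition on the computations at later steps, and drop the index $i$. The conditional mean loss in round $t$ is
$$f_t(z)=1-\frac1{2H}\,\mathbb E\big[r+\widehat V_{h+1}(s')\ \big|\ a_i=z,\ \boldsymbol a_{-i}\sim\pi^t_{h,-i}(\cdot\mid s)\big].$$
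It is convex and takes values in $[0,1]$ by Assumption 1. Also $Q_T=TW/(4H^2)$. Theorem 3.1 gives, with probability at least $1-\delta$,
$$\sup_z\ \mathbb E\big[r+\widehat V_{h+1}(s')\mid z,\hat\pi_{h,-i}\big]\le\overline Y+\frac{\lambda W}{2H}+b.\tag{1}$$

Let $G_h(s)$ and $\mathbb V_h(s)$ be the mean and variance of $r+\widehat V_{h+1}(s')$ under $\hat\pi_h(\cdot\mid s)$. Since $\hat\pi_h$ is the uniform mixture, $G_h=\frac1T\sum_t\mathbb E_tY_t$ and $\frac1T\sum_t\mathrm{Var}_tY_t\le\mathbb V_h$. Lemma B.1(b), with $X_t=\lambda Y_t/H$, gives with probability at least $1-\delta$
$$\overline Y\le G_h+\frac\lambda H\mathbb V_h+\frac{H\ln(1/\delta)}{\lambda T}.\tag{2}$$

Next apply Lemma B.1(c) to $X_t=(Y_t-g)^2/(4H^2)$ for each $g\in\{0,2H/T,\dots,2H\}$. Choose $g$ within $H/T$ of $G_h$. We have $W\le\frac1T\sum_t(Y_t-g)^2$ and $\frac1T\sum_t\mathbb E_t(Y_t-g)^2=\mathbb V_h+(G_h-g)^2$. So, with probability at least $1-\delta$,
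$$W\le2\mathbb V_h+\frac{2H^2+4H^2\ln((T+1)/\delta)}T.\tag{3}$$
With probability at least $1-p$, inequalities (1)–(3) hold for all $(i,h,s)$. We work on this event.

**Optimism.** Best-response values are at most $H$. Backward induction with (1) therefore gives $V^{\dagger,\hat\pi_{-i}}\le\mathbb E\,\widehat V_1(s_1)$.

**Total variance.** Let $\Delta_h=(\widehat V_h-G_h)_+$. By (2), (3) and the definition of $b$,
$$\Delta_h\le\frac{2\lambda}H\mathbb V_h+2b.\tag{4}$$
Since $r$ and $\widehat V$ lie in $[0,H]$, we have $r^2+2r\widehat V_{h+1}\le3Hr$ and $\widehat V_h^2-G_h^2\le2H\Delta_h$. Hence
$$\mathbb V_h(s)\le\mathbb E\,\widehat V_{h+1}(s')^2-\widehat V_h(s)^2+3H\,\mathbb Er+2H\Delta_h(s).$$
Let $\mathcal E=\mathbb E_{\hat\pi}\sum_h\Delta_h(s_h)$, with all terms zero after the game ends. The squares telescope along a trajectory, so $\mathbb E_{\hat\pi}\sum_h\mathbb V_h(s_h)\le3H^2+2H\mathcal E$.

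Substituting into (4) gives $\mathcal E\le6\lambda H+4\lambda\mathcal E+2Hb$. As $\lambda=\varepsilon/(24H)\le1/24$,
$$\mathcal E\le\frac\varepsilon2+4Hb=\frac\varepsilon2+\frac{192H^3d^3\iota}{\varepsilon T}\le\varepsilon .$$
Finally, $\mathbb E\,\widehat V_1(s_1)-V^{\hat\pi}=\mathbb E_{\hat\pi}\sum_h(\widehat V_h-G_h)(s_h)\le\mathcal E$. Together with optimism, this proves the theorem. ∎

## D Proof of Theorem 5.1

Extra players receive zero reward and affect nothing. The range of $k$ gives $\kappa\le\sqrt{2\lceil\ln d\rceil}\,d^{5/32}$. We may therefore take $d_0$ so large that $16(\kappa+1)\le4\sqrt d$ and $\sigma\le1/8$. We enlarge $d_0$ below where needed.

Let $\nu_\tau^{x,y}$ be the law on $\{\pm1\}^d$ with mass proportional to the exponential in the definition of $F_\tau(x,y)$. We use these standard properties:

- $F_\tau$ is jointly convex, and $0\le F_\beta\le F_{2\beta}$ by Jensen's inequality.
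- $\nabla_xF_\tau$ and $\partial_JF_\tau$ are the means of $u$ and $u^J$ under $\nu_\tau^{x,y}$.
- $F_\tau$ is $\sqrt d$-Lipschitz in $x$, and $0\le\partial_J^2F_\tau\le\tau$.

### D.1 The Secret Loss Is Almost Invisible

**Lemma D.1.** *Let $\nu$ be a law on $\{\pm1\}^d$ with mean $\bar u$ and $\mathrm{KL}(\nu\|\mathsf U)\le c_0d$. For $0<\zeta\le4\sqrt d$, the set*
$$\mathcal R=\Big\{v\in\mathcal V:\ \ln\mathbb E_{u\sim\nu}\,e^{-\zeta\langle u-\bar u,v\rangle}<\zeta^2/16\Big\}$$
*contains at most an $e^{-c_0d}$ fraction of $\mathcal V$.*

*Proof.* Suppose not. Then the uniform law $\nu'$ on $\sqrt d\,\mathcal R$ also has $\mathrm{KL}(\nu'\|\mathsf U)\le c_0d$.

Put $\omega=\ze/(4\sqrt d)$. Let $\xi,\xi'$ be uniform on the cube, with independent coordinate pairs of correlation $-\omega$. By Lemma B.2(c), we can draw $u\sim\nu$ from $\xi$, and $u'\sim\nu'$ from $\xi'$, with independent extra randomness, so that
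$$\mathbb E\|u-\xi\|^2\le d/25,\qquad\mathbb E\|u'-\xi'\|^2\le d/25 .$$
Write $\mathbb E[u\mid\xi]-\bar u=\xi+A(\xi)$ and $\mathbb E[u'\mid\xi']-\mathbb Eu'=\xi'+A'(\xi')$. Both $A$ and $A'$ have mean zero and $L^2$ norm at most $\sqrt d/5$.

For mean-zero vector-valued functions $B,B'$, Fourier expansion gives $|\mathbb E\langle B(\xi),B'(\xi')\rangle|\le\omega\|B\|_{L^2}\|B'\|_{L^2}$. Therefore
$$\mathbb E\langle u-\bar u,u'\rangle\le-\omega d+\omega d\big(\tfrac15+\tfrac15+\tfrac1{25}\big)\le-\frac{\omega d}2 .$$
By data processing, the mutual information satisfies $I(u;u')\le I(\xi;\xi')\le\omega^2d$. Apply Lemma B.2(a) to the conditional law of $u$ given $u'$, and average over $u'$:
$$\mathbb E_{u'\sim\nu'}\ln\mathbb E_{u\sim\nu}\,e^{-\zeta\langle u-\bar u,u'\rangle/\sqrt d}\ \ge\ \frac{\zeta\omega\sqrt d}2-\omega^2d=\frac{\zeta^2}{16}.$$
This contradicts the definition of $\mathcal R$. ∎

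**Lemma D.2.** *The functions $f$ and $g_v$ are convex in $x$, and the following hold.*

*(a) $f\ge0$, $g_v\ge-1$ and $0\le f-g_v\le2\sqrt d$.*

*(b) $g_v(v,y)\le2F_{2\beta}(0,y)-1$.*

*(c) For every $(x,y)$ there is a set $\mathcal R(x,y)$, containing at most an $e^{-c_0d}$ fraction of $\mathcal V$, with the following property. If $v\notin\mathcal R(x,y)$ and $(x,y)$ is not tilted toward $v$, then $f(x,y)-g_v(x,y)\le\sigma$.*

*Proof.* Maxima and partial minimization preserve convexity. Part (a) follows from $F_\beta\ge0$, the choice $t=0$ and the Lipschitz bound. Part (b) follows from the choice $t=1$.

For (c), consider only secrets toward which $(x,y)$ is not tilted. Convexity gives $F_{2\beta}(x-tv,y)+\kappa t\ge F_{2\beta}(x,y)$ for $t\ge0$. So the second branches of $f$ and $g_v$ agree at $(x,y)$. If the second branch attains the maximum in $f$, then $f=g_v$ there, and we take $\mathcal R(x,y)=\emptyset$.

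Otherwise $2F_{2\beta}-2\kappa-1<F_\beta$ at $(x,y)$. For $\nu=\nu_\beta^{x,y}$, Jensen's inequality and $F_\beta\ge0$ give
$$\mathrm{KL}(\nu\|\mathsf U)\le\ln\mathbb E_{\mathsf U}\Big(\frac{d\nu}{d\mathsf U}\Big)^2=2\beta(F_{2\beta}-F_\beta)\le\beta(2\kappa+1)=c_0d .$$
Let $\mathcal R(x,y)$ be the set of Lemma D.1 with $\zeta=16(\kappa+1)$. For $v$ outside it, consider the convex function $\varphi(t)=F_\beta(x-tv,y)-t$ and the point $t_0=\zeta/\beta$. Since $\langle\bar u,v\rangle\le\kappa$,
$$\varphi(t_0)-\varphi(0)=\frac1\beta\Big(\ln\mathbb E_\nu e^{-\zeta\langle u,v\rangle}-\zeta\Big)\ge\frac\zeta\beta\Big(\frac\zeta{16}-\kappa-1\Big)=0 .$$
Hence $\varphi(t)\ge\varphi(0)$ for $t\ge t_0$. Also $\varphi'(0)\ge-(\kappa+1)$, so $\varphi(t)\ge\varphi(0)-(\kappa+1)t_0=\varphi(0)-\sigma$ on $[0,t_0]$. Thus $g_v(x,y)\ge\varphi(0)-\sigma=f(x,y)-\sigma$. ∎

**The games are valid.** The gate $\chi_i$ does not depend on $x_i$, so $\ell_i$ is convex in $x_i$. A balancer's loss is linear in its own action and lies in $[-1,1]$. Moreover, $|\ell_i|\le2(\sqrt d+|\mathcal J|)\le4d^{2k}$, so $\theta|\ell_i|\le32/d$. All Bernoulli means therefore lie in $[1/4,3/4]$. Transitions ignore the actions and rewards are paid once, so Assumption 1 holds.

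### D.2 Every Equilibrium Reveals the Secrets

A joint action at cell $c$ *reveals* searcher $i$ if $v_{c,i}\in\mathcal R(x_i,y_i)$. For a joint policy $\pi$, let $\pi_c$ be the law of the recommended joint action given that cell $c$ is reached. It is determined by $\pi$ alone. Let $\mathbb E_c$ denote expectation under $\pi_c$, and let $\overline{\mathbb E}$ and $\overline{\mathbb P}$ also average uniformly over the $HS$ cells.

The game ends at each given cell with probability $1/(2HS)$. A deviation changes neither the states nor the other players' recommendations. Hence a player's value is $H/2$ times the $\overline{\mathbb E}$-average of its Bernoulli mean, both under $\pi$ and under any deviation to a fixed action at each cell. In an $\varepsilon$-CCE, such a deviation lowers the average loss by at most $1/4$ for a searcher and by at most $\theta$ for a balancer.

**Lemma D.3.** *In every $\varepsilon$-CCE, $\overline{\mathbb P}(\text{searcher }i\text{ is revealed})\ge1/2$ for all $i\in[M]$.*

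*Proof.* **Step 1: the balancers.** Fix $i$ and write $(x,y)=(x_i,y_i)$. Let a balancer for $(i,J)$ deviate at cell $c$ to $-\operatorname{sign}(\mathbb E_c\partial_J\Phi(x,y))$. Since $\partial_J^2\Phi\le d$, replacing $y^-$ by $y$ changes $\partial_J\Phi$ by at most $d^{-2k-1}$. Its equilibrium action $a$ therefore satisfies
$$\overline{\mathbb E}\big[a\,\partial_J\Phi+|\mathbb E_c\partial_J\Phi|\big]\le\theta+2d^{-2k-1}\le10d^{-2k-1}.$$
Average over the balancers for $(i,J)$ and sum over $J$:
$$\overline{\mathbb E}\Big[\langle y,\nabla_y\Phi\rangle+\sum_J|\mathbb E_c\partial_J\Phi|\Big]\le\frac{10}d .$$
By convexity, $F_\tau\ge0$ and $F_\tau(x,0)\le\sqrt d\,\|x\|$,
$$\langle y,\nabla_y\Phi(x,y)\rangle\ge\Phi(x,y)-\Phi(x,0)\ge\big(1-\tfrac2d\big)F_{2\beta}(0,y)-\tfrac2{\sqrt d}.$$
For large $d$ we conclude that
$$\overline{\mathbb E}\,F_{2\beta}(0,y)\le\frac4{\sqrt d},\qquad\overline{\mathbb E}\sum_J|\mathbb E_c\partial_J\Phi|\le1.\tag{5}$$

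**Step 2: the gate is open.** Let $\bar\nu=\frac1d\nu_\beta^{x,y}+\frac1d\nu_{2\beta}^{x,y}+(1-\frac2d)\nu_{2\beta}^{0,y}$, so that $\partial_J\Phi=\int u^J\,d\bar\nu$.

The function $u\mapsto\langle u,v_{c,i}\rangle^{2k}$ has degree at most $2k$. Its mean under $\mathsf U$ is at most $(2k)^k$ by Khintchine's inequality. It is nonnegative, so each Fourier coefficient is bounded in absolute value by that mean. By (5),
$$\overline{\mathbb E}\int\langle u,v_{c,i}\rangle^{2k}d\bar\nu\le(2k)^k\Big(1+\overline{\mathbb E}\sum_J|\mathbb E_c\partial_J\Phi|\Big)\le2(2k)^k .$$
When $I_i=1$, Jensen's inequality shows that the integral is at least $\kappa^{2k}/d=(2k)^kd^4$. Thus $\overline{\mathbb E}I_i\le2d^{-4}$ for every $i$. It follows that
$$\overline{\mathbb E}(1-\chi_i)\le d^{-6}\cdot M\cdot2d^{-4}=2/d.\tag{6}$$

**Step 3: the searchers.** By Lemma D.2(a) and (c),
$$\ell_i\ge g_{v_{c,i}}(x,y)\ge-\sigma-I_i-\mathbb I\{i\text{ is revealed}\}.$$
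Let searcher $i$ deviate to $v_{c,i}$ at each cell. By Lemma D.2(a) and (b), its loss is then at most $-1+2F_{2\beta}(0,y)+2\sqrt d\,(1-\chi_i)$. Using (5) and (6),
$$\tfrac14\ge1-\overline{\mathbb P}(i\text{ is revealed})-\sigma-2d^{-4}-12/\sqrt d .$$
The last three terms sum to at most $1/4$ for large $d$. ∎

### D.3 Revealing the Secrets Takes Many Queries

Draw all secrets independently and uniformly from $\mathcal V$. Let $\mathbb P$ be the joint law of the secrets and the learner's run, including its internal randomness. Put $n_0=20N/(HS)$. Call a query to cell $c$ *early* if it is among the first $\lfloor n_0\rfloor$ queries to $c$.

**A simulator that ignores one secret.** Fix $(c,i)$. Modify the simulator at cell $c$ by replacing $\ell_i$ with $f(x_i,y_i)$, and $I_i$ with $0$ in all the other gates. Call the resulting law $\mathbb P^{c,i}$. Under it, $v_{c,i}$ is independent of the entire run.

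For the analysis, *halt* the run at the first query to $c$ that is not early, or that raises the number of queries to $c$ revealing $i$ above $n_0/d^3$. That query is recorded but not answered. Let $\mathcal G_{c,i}$ be the event that one of the following happens:

- the run halts at an early query;
- the run never halts, and its output has $\pi_c(i\text{ is revealed})\ge1/4$.

By independence, Lemma D.2(c) and Markov's inequality,
$$\mathbb P^{c,i}(\mathcal G_{c,i})\le(d^3+4)e^{-c_0d}.\tag{7}$$

Now suppose the true run returns an $\varepsilon$-CCE. By Lemma D.3, for each $i$ at least a third of the cells have $\pi_c(i\text{ is revealed})\ge1/4$. At most a twentieth of the cells receive more than $n_0$ queries. So $\mathcal G_{c,i}$ occurs for at least a quarter of the cells. Since the learner succeeds with probability at least $1/2$,
$$\frac1{HSM}\sum_{c,i}\mathbb P(\mathcal G_{c,i})\ge\frac18.\tag{8}$$

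**Divergence.** Let $\mathrm{KL}_{c,i}$ be the divergence of $\mathbb P$ from $\mathbb P^{c,i}$, restricted to the secrets and the halted run. Only answered queries to $c$ contribute to the chain rule. Such a query pays rewards with probability at most $1/H$. For Bernoulli means in $[1/4,3/4]$, the divergence is at most six times the squared difference of the means.

The balancers' rewards have the same law under both simulators. Each of the other searchers' gates changes by at most $d^{-6}$, so their squared changes in loss sum to at most $M\cdot4d\cdot d^{-12}=4d^{-2}$. By Lemma D.2, the squared change for searcher $i$ is
$$\chi_i^2\,(f-g_{v_{c,i}})^2\le\sigma^2+4d\,\chi_iI_i+4d\,\mathbb I\{i\text{ is revealed}\}.$$

All answered queries to $c$ are early, and at most $n_0/d^3$ of them reveal $i$. If $\chi_iI_i>0$ for some $i$, then $\sum_jI_j\le d^6$. Hence *every* joint action satisfies
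$$\frac1M\sum_i\chi_iI_i\le d^{-3}.$$
The expectations in the chain rule are all taken under the same law $\mathbb P$, so we may average over $i$. Using $\sigma\ge4/d$,
$$\frac1M\sum_i\mathrm{KL}_{c,i}\le\frac{6\theta^2n_0}H\big(\sigma^2+12d^{-2}\big)\le\frac{12\theta^2\sigma^2n_0}H.\tag{9}$$

**Conclusion.** Combining (7), (8) and (9) with Lemma B.2(b) gives
$$\frac18\big(c_0d-\ln(d^3+4)\big)\le\frac{12\theta^2\sigma^2n_0}H+\ln2 .$$
Thus $n_0=\Omega(dH/(\theta^2\sigma^2))$. Substituting $\theta=8\varepsilon/H$, $\sigma^2=O(k^3d^{15/k-2})$ and $N=HSn_0/20$ proves Theorem 5.1. ∎

**Remark D.4.** Suppose instead that the game never ends early and pays the unscaled Bernoulli rewards at every step. Per-step rewards then lie in $[0,1]$. Values become $H$ times the $\overline{\mathbb E}$-average, so Lemma D.3 still holds, while (9) loses its factor $1/H$. The resulting bound is $\Omega(H^3Sd^{3-15/k}/(k^3\varepsilon^2))$.

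## E Convex Bandit with Second-Order Regret

**Notation.** Every point of $K'$ is the center of a ball of radius $R^{-2}$ inside $K$, so $f_t$ is $R^2$-Lipschitz on $K'$. Shrinking a comparator into $K'$ and rounding it to the net gives
$$\min_{z\in\mathcal Z}\sum_tf_t(z)\le\inf_{z\in K}\sum_tf_t(z)+1.\tag{10}$$
Extend $f_t|_{K'}$ to $\mathbb R^d$ by $x\mapsto\min_{x'\in K'}\{f_t(x')+R^2\|x-x'\|\}$. Let $\tilde f_t$ be the convolution of this extension with $\mathcal N(0,\gamma^2I)$. It is convex and $R^2$-Lipschitz. It is within $R^2\gamma\sqrt d\le R^{-3}/10$ of the extension, and $\nabla^2\tilde f_t\preceq R^8I$.

Within an epoch, $\rho(z)$ is nondecreasing and starts in $[8L^2\sqrt d,\,12L^2\sqrt d]$.

### E.1 Repairs and Plays

**Lemma E.1.** *An epoch contains at most $14\Lambda^2$ repairs. If a repair has multipliers $\phi$ and changes $\rho$ to $\rho'$, then*
$$\sum_zw(z)\phi(z)\le\sum_zw(z),\qquad\rho(z)\ln\phi(z)\ge7\Lambda\big(\rho'(z)-\rho(z)\big)-6L^2 .$$

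*Proof.* Write $\langle a,\tilde z\rangle=\langle g,z-\mu\rangle$, where $g$ is a positive multiple of $\Sigma^{-1}(z_0-\mu)$. Then
$$\|g\|_\Sigma\,\|z_0-\mu\|_{\Sigma^{-1}}=\langle a,\tilde z_0\rangle\le\|\tilde z_0\|_P ,$$
so the repair condition implies $\|g\|_\Sigma\le1$. In particular, $\|a\|^2\le2\gamma^{-2}$.

Each repair multiplies $\det P$ by $1+\alpha$. After $j$ repairs, bounding the eigenvalues of $P$ gives $j\alpha/2\le(d+1)\ln(1+j\alpha R^{12})$. For large $C_0$ this forces $j\alpha\le dL$, that is, $j\le14\Lambda^2$.

Put $\psi(z)=\langle a,\tilde z\rangle^2/\|\tilde z\|_P^2=L^2s_z^2\langle g,z-\mu\rangle^2\in[0,1]$. By the definition of $\Sigma$,
$$\sum_zw(z)\psi(z)\le8L^2\|g\|_\Sigma^2\sum_zw(z)s_z .$$
Since $\phi=1+\psi/2-4L^2s_z$, the first inequality follows.

Both $\psi/2$ and $4L^2s_z$ lie in $[0,1/2]$. So $\ln(1+x)\ge x-x^2$ gives $\ln\phi\ge\psi/4-6L^2s_z$. Finally, $\rho'=\rho\sqrt{1+\alpha\psi}\le\rho+\alpha\psi\rho/2$, which gives the second inequality. ∎

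**Lemma E.2.** *In a play step, let $D_t(z)=\mathbb E_t\big[\tilde f_t(X_t)-\tilde f_t((1-s_z)X_t+s_zz)\big]$. Then:*

*(a) $|\mathbb E_t\ell_t-\mathbb E_t\tilde f_t(X_t)|\le R^{-3}$ and $|\mathbb E_t\widehat D_t(z)-D_t(z)|\le R^{-3}$;*

*(b) $\sum_zw(z)D_t(z)\le R^{-3}\sum_zw(z)$.*

*Proof.* Write $X_t=\mu+\Sigma^{1/2}\xi$ and $u_z=s_z\Sigma^{-1/2}(z-\mu)$. The repair loop has ended, so $\|u_z\|\le1/L$. In the coordinates $\xi$, the contracted point $(1-s_z)X_t+s_zz$ has law $\mathcal N(u_z,(1-s_z)^2I)$, and Lemma B.3 applies.

(a) The identity $\Sigma^{1/2}=\Sigma\,\Sigma^{-1/2}$ gives
$$X_t=\mu+\frac18\sum_zq(z)\langle u_z,\xi\rangle(z-\mu)+\gamma^2\Sigma^{-1/2}\xi .$$
If each $\langle u_z,\xi\rangle$ is clipped to $[-1,1]$, the first two terms form a convex combination of points of $\mathcal Z$. A Gaussian tail bound therefore gives $\mathbb E_t\operatorname{dist}(X_t,K')\le e^{-L}+\gamma\sqrt d$. Hence $\mathbb E_t|f_t(x_t)-\tilde f_t(X_t)|\le R^{-3}/2$, which proves the first claim.

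Next, $D_t(z)=\mathbb E_t[(\tilde f_t(X_t)-\bar\ell_{t-1})(1-p_z(X_t))]$. Under the contracted law, $\tilde f_t-\bar\ell_{t-1}$ has $L^2$ norm at most $R^4$. By Cauchy–Schwarz and Lemma B.3, capping $p_z$ at $2$ changes the expectation by at most $R^4e^{-L/2}\le R^{-3}/2$. Replacing $\tilde f_t(X_t)$ by $\ell_t$ then changes it by at most $R^{-3}/2$.

(b) Define $\Psi(u,\tau)=\mathbb E\,\tilde f_t(\mu+\Sigma^{1/2}(u+\tau\xi))$ and $\mathsf H(u,\tau)=\nabla_u^2\Psi(u,\tau)$. Write $\mathsf H=\mathsf H(0,1)$.

Each $\mathsf H(u,\tau)$ is a Gaussian average of the same matrix-valued function, whose values lie between $0$ and $R^8I$. For $\|u\|\le1/L$ and $1-s_z\le\tau\le1$, Lemma B.3 thus gives
$$\tfrac12\mathsf H-R^8e^{-L}I\preceq\mathsf H(u,\tau)\preceq2\mathsf H+R^8e^{-L}I .$$
Gaussian integration by parts gives $\partial_\tau\Psi=\tau\operatorname{tr}\mathsf H(u,\tau)$. Apply Taylor's formula from $(0,1)$ to $(u_z,1)$, and then integrate in $\tau$:
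$$D_t(z)=\Psi(0,1)-\Psi(u_z,1-s_z)\le-\langle\nabla_u\Psi(0,1),u_z\rangle-\tfrac14u_z^\top\mathsf Hu_z+2s_z\operatorname{tr}\mathsf H+R^9e^{-L}.$$
Normalize $w$ to have sum one, and let $\bar s=\sum_zw(z)s_z\le1$. The definitions of $\mu$ and $\Sigma$ give
$$\sum_zw(z)u_z=0,\qquad\sum_zw(z)u_zu_z^\top=8\bar s\,(I-\gamma^2\Sigma^{-1}).$$
Also $\operatorname{tr}(\Sigma^{-1}\mathsf H)=\mathbb E_t\operatorname{tr}\nabla^2\tilde f_t(X_t)\le dR^8$. Therefore
$$\sum_zw(z)D_t(z)\le2\gamma^2dR^8+R^9e^{-L}\le R^{-3}.\qquad∎$$

### E.2 Proof of Theorem 3.1

**Good event.** By Lemma E.1, an epoch has at most $n'=n+14\Lambda^2$ steps, counting repairs and plays. After its $j$-th step, let $U_j=\sum_zw(z)+|\mathcal Z|(n'-j)$. The second term pays for rounding weights up to $1$.

By Lemmas E.1 and E.2, a repair does not increase $U_j$, and a play multiplies it in conditional expectation by at most $1+R^{-3}$. Ville's inequality shows that, with probability at least $1-1/R$, throughout the epoch
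$$1\le w(z)\le eR\,|\mathcal Z|\,(n'+1)\le e^\Lambda.\tag{11}$$

Next, put $Z_t(z)=\eta(\mathbb E_t\widehat D_t(z)-\widehat D_t(z))-\eta^2\widehat D_t(z)^2$. Apply Lemma B.1(a) from every starting round and for every $z$. With probability at least $1-n|\mathcal Z|e^{-\Lambda}\ge1-1/R$, all sums of $Z_t(z)$ over intervals of rounds are at most $\Lambda$.

Lemma B.1(a) also gives, with probability at least $1-1/R$,
$$\sum_t(\ell_t-\mathbb E_t\ell_t)\le\eta\sum_te_t^2+\frac{\ln R}\eta.\tag{12}$$
There are at most $n$ epochs, so these events hold together with probability at least $1-\delta$.

**One epoch.** Fix $z\in\mathcal Z$. Let $\rho_{\rm in}$ and $\rho_{\rm fin}$ be the first and last values of $\rho(z)$ in the epoch.

Summation by parts gives the following fact. If every suffix sum of a sequence $(a_j)$ is at most $\Lambda$, and $0<\rho_1\le\rho_2\le\dots\le\rho_{\rm fin}$, then $\sum_j\rho_ja_j\le\Lambda\rho_{\rm fin}$. This applies to $(Z_t(z))$. By (11), it also applies to the logarithms of all the multipliers of $z$.

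In a play step, $|\widehat D_t(z)|\le|e_t|$, so Lemma E.2(a) gives
$$\eta D_t(z)\le Z_t(z)+\ln\big(1+\eta\widehat D_t(z)\big)+2\eta^2e_t^2+R^{-3}.$$
By the stopping rule, the last two terms sum to at most $5\Lambda$ over the epoch. Multiply by $\rho_t(z)$ and sum over the plays. Bounding the contribution of the repair multipliers from below by Lemma E.1,
$$\eta\sum_t\rho_t(z)D_t(z)\le7\Lambda\rho_{\rm fin}-7\Lambda(\rho_{\rm fin}-\rho_{\rm in})+84\Lambda^2L^2\le168\Lambda^2L^2 .$$
By convexity, $\rho_t(z)D_t(z)\ge\mathbb E_t\tilde f_t(X_t)-\tilde f_t(z)$.

**All epochs.** Let $E=\sum_{t=1}^ne_t^2$. There are at most $1+\eta^2E/\Lambda$ epochs. Sum the last bound over them and use (10), (12) and Lemma E.2(a):
$$\sum_t\ell_t-\inf_{z\in K}\sum_tf_t(z)\le(168\Lambda L^2+1)\eta E+\frac{168\Lambda^2L^2+\ln R}{\eta}+2\le\frac\lambda2E+O\Big(\frac{d^3L^7}\lambda\Big).$$
The identity $Q_n=\sum_{t\ge2}\frac{t-1}te_t^2$ gives $E\le1+2Q_n$, which completes the proof. ∎
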